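\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\ED}{\mathscr{D}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cJ}{\textup{($\mathcal J$)}}
\newcommand{\cU}{\textup{($\mathcal U$)}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\cen}{cen}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Moment-Free Maximal Inequality for Associated Variables and
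Convergence in Skorokhod $M_1$ Topology (with Application to Likelihood Ratio
Analysis)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that partial sums of associated random variables, centered at their
medians, satisfy a Lévy-type maximal inequality with absolute constants. No
moment, covariance or stationarity assumption is made. For symmetric vectors,
the inequality extends to the $p$-variation for every $p>2$. Consequently, a
series of associated variables which converges in distribution converges almost
surely, and a process with associated increments which is continuous in
probability has a càdlàg version. We then consider càdlàg processes with
associated increments whose finite-dimensional distributions converge to those
of a process continuous in probability. Under a condition on the jumps of the
limit alone, they converge in the Skorokhod $M_1$ topology if and only if their
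one-dimensional distributions converge uniformly in time, and a nonrandom
centering always achieves this. The condition holds if the limit has jumps of
one sign, or independent increments, or a total increment with tails
$o(x^{-1/2})$. With tails $O(x^{-1/2})$ the result can fail. As an application,
we study one-parameter models whose log-likelihood has associated increments
under every parameter value. Under assumptions on the limiting likelihood ratio
only, including uniqueness of its maximizer, finite-dimensional convergence
yields the limiting distribution of the maximum likelihood estimator.
\end{abstract}

\section{Introduction}

The likelihood ratio analysis of \citet{IK} reduces the study of the maximum
likelihood estimator (MLE) to a functional limit theorem for the normalized
likelihood ratio. Such a theorem has two parts: convergence of the
finite-dimensional distributions, and tightness. The second part usually calls
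for estimates specific to the model. \citet{AD26} recently carried the method
over to the Skorokhod $M_1$ topology, in which continuous likelihood ratios may
have a discontinuous limit. To prove tightness, they bound the $M_1$ modulus of
a function by its moduli of increase and decrease:
\begin{equation}\label{AD}
\omega_h(f)\le\min\{\omega_h^+(f),\,\omega_h^-(f)\}.
\end{equation}
When all the steep transitions go the same way, one of the two terms is small
and can be estimated directly.

There is a second way of using \eqref{AD}. The modulus $\omega_h^+$ is a
nondecreasing function of the increments of $f$, and $\omega_h^-$ is a
nonincreasing one. If the increments are \emph{associated} in the sense of
\citet{EPW}, a sharp rise and a sharp fall are therefore negatively correlated
events. The log-likelihood of the Poissonian smooth change-point model of
\citet{AD21,AD26} has associated increments. So do partial sums of linear
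processes with nonnegative coefficients, Poisson shot noise with monotone
responses, and partial sums of ferromagnetic spins. This suggests a general
question. For processes with associated increments, does $M_1$ tightness follow
from the convergence of finite-dimensional distributions?

For independent increments there is a complete theory, which uses no moments:
Lévy's equivalence theorem for series, the existence of càdlàg versions
\citep[see][]{Doob}, and the $J_1$ limit theorem of \citet{Sko57}. It rests on
the maximal inequalities of Lévy and Ottaviani.

For associated variables, \citet{NW81,NW82} proved maximal inequalities of
Kolmogorov and Doob type, and an invariance principle for stationary sequences
with summable covariances. Their inequalities involve first or second moments,
which convergence in distribution does not control. \citet{AT} obtained $M_1$
convergence to stable processes for a class of moving averages with nonnegative
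coefficients. The work closest to ours is that of \citet{LRa,LRb}. They showed
that finite-dimensional convergence implies $M_1$ convergence for the partial
sums of a strictly stationary associated sequence, under a regularly varying
normalization and a tail condition on the limit; see \citet{BJL} for a summary
and applications. Criteria based on stopping times are given by \citet{Aldous}
for martingales with a continuous limit, and by \citet{SW} for the
topology~$M_1$. We know of no version of Lévy's inequality for arbitrary
associated variables.

Our first result is such an inequality. If $S_1,\dots,S_n$ are the partial sums
of associated variables and $m_k$ is a median of $S_k$, then
\[
\Pb\Bigl(\max_{k\le n}|S_k-m_k|>Cx\Bigr)\le C\,\Pb(|S_n-c|>x)
\]
for all $c\in\RR$ and $x>0$, where $C$ is an absolute constant. If the vector of
summands is symmetric, the $p$-variation of the partial sums obeys a similar
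bound for each $p>2$. This is a counterpart of the martingale inequality of
\citet{Lep}. Lévy's equivalence theorem, and the existence of càdlàg versions of
processes continuous in probability, then extend from independent to associated
increments.

Our second result answers the question above for limits which are continuous in
probability. We introduce a condition \cJ, which says that short intervals are
unlikely to carry jumps of the limit of both signs. It holds for continuous
limits, for limits with jumps of one sign or with independent increments, and
whenever the total increment of the limit has tails $o(x^{-1/2})$. Under \cJ,
finite-dimensional convergence implies $M_1$ convergence after the subtraction
of nonrandom functions which tend to zero pointwise. These functions can be
omitted exactly when the one-dimensional distributions converge uniformly in
time, which is always so for partial sums of row-wise stationary arrays. Some
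condition on the limit is needed: we construct a counterexample with tails
$O(x^{-1/2})$.

Finally, we return to statistics. Suppose that the log-likelihood is finite and
càdlàg, and has associated increments under every value of the parameter.
Suppose also that the limiting likelihood ratio is positive, has mean one, is
continuous in probability and vanishes in probability at infinity. We show that
finite-dimensional convergence then implies the weak convergence considered by
\citet{AD26}, and so gives the limiting distribution of the MLE when the limit
has a unique maximizer. No modulus or tail has to be estimated in the model. The
jumps may have both signs and the observations may be dependent.

Several ingredients of the proofs are borrowed. \citet{NW81} observed that both
the maximum of the partial sums and the total sum minus this maximum are
nondecreasing in the summands. Bounding the $M_1$ modulus by a product of two
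probabilities is the approach of \citet{LRb}. Bisection along a superadditive
function is classical for moment inequalities \citep{Mor}, and our use of random
signs comes from the theory of unconditionally convergent series. The new step
is to build the superadditive function from quantiles, and to use association to
restore the probability level after each bisection.

Section~\ref{S2} contains the maximal inequality and its first consequences.
Section~\ref{S3} treats $M_1$ convergence and the counterexample.
Section~\ref{S4} gives the statistical application, and Section~\ref{S5} lists
some remaining questions.

\section{A maximal inequality for associated random variables}\label{S2}

\subsection{Association}

\begin{definition}
Real random variables $X_1,\dots,X_n$ are \emph{associated} if the vector
$X=(X_1,\dots,X_n)$ satisfies $\Cov(f(X),g(X))\ge0$ for all bounded Borel
functions $f,g$ which are nondecreasing in each coordinate. An infinite family is
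associated if its finite subfamilies are. A process $Y$ has \emph{associated
increments} if the variables $Y(t_k)-Y(t_{k-1})$, $1\le k\le n$, are associated
whenever $t_0<\dots<t_n$.
\end{definition}

We use the following facts from \citet{EPW} without further comment. It is enough
to check the definition on indicators. Independent variables are associated, and
so is a union of independent associated families. Nondecreasing functions of
associated variables are associated, and so are nonincreasing ones. Association
is preserved by convergence in distribution.

If $(U,V)$ is an associated pair, the events $\{U>x+y\}$ and $\{V\ge-y\}$ are
positively correlated. Hence
\begin{equation}\label{pair}
\Pb(U>x+y)\,\Pb(V\ge-y)\le\Pb(U+V>x),\qquad x,y\in\RR.
\end{equation}

For $A\subset\{1,\dots,n\}$, write $S(A)=\sum_{i\in A}X_i$. We call a variable $F$
\emph{admissible on $A$} if both $F$ and $S(A)-F$ are nondecreasing functions of
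$(X_i)_{i\in A}$. When $X$ is associated, \eqref{pair} then applies to
$(F,S(A)-F)$. A supremum of linear forms $\sum_{i\in A}a_iX_i$ with coefficients
in $[0,1]$ is admissible, because $S(A)$ minus this supremum is the infimum of
the forms $\sum_{i\in A}(1-a_i)X_i$.

\subsection{Establishing the inequality}

Put $S_0=0$ and $S_k=X_1+\dots+X_k$. The $p$-variation of the partial sums is
\[
V_p=\max_{0\le k_0<\dots<k_r\le n}
\Bigl(\sum_{j=1}^r|S_{k_j}-S_{k_{j-1}}|^p\Bigr)^{1/p}.
\]

\begin{theorem}\label{Levy}
There are an absolute constant $C$ and constants $C_p$, $p>2$, such that the
following holds for every $n$, every associated vector $X=(X_1,\dots,X_n)$ and
every $x>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $m_k$ is any median of $S_k$, then for all $c\in\RR$,
\begin{equation}\label{max}
\Pb\Bigl(\max_{k\le n}|S_k-m_k|>Cx\Bigr)\le C\,\Pb(|S_n-c|>x).
\end{equation}
\item If $X$ and $-X$ have the same distribution, then for all $p>2$,
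\begin{equation}\label{var}
\Pb(V_p>C_p\,x)\le400\,\Pb(|S_n|>x).
\end{equation}
\end{enumerate}
\end{theorem}

The restriction $p>2$ is needed, since Brownian motion has infinite
$2$-variation.

\begin{proof}
We begin with (ii). By scaling we take $x=1$. Put $\beta=\Pb(|S_n|>1)$. We may
assume that $\beta\le1/400$.

\smallskip\noindent\emph{Step 1: the quantiles of disjoint sums are square
summable.}
Let $A\subset\{1,\dots,n\}$. By symmetry, $\Pb(S(A^c)\ge0)\ge1/2$. So
\eqref{pair} gives $\Pb(S(A)>1)\le2\Pb(S_n>1)=\beta$, and hence
$\Pb(|S(A)|>1)\le2\beta$.

Let $A_1,\dots,A_r$ be disjoint. For any signs $\eps_j=\pm1$, the sum
$R=\sum_j\eps_jS(A_j)$ is a difference of two sums of the form $S(A)$. Thus
$\Pb(|R|>2)\le4\beta$. Now take the signs independent, uniform and independent
of~$X$, and put $Q=\sum_jS(A_j)^2$. We have $\Ex(R^2\mid X)=Q$ and
$\Ex(R^4\mid X)\le3Q^2$. On $\{Q>16\}$, the Paley--Zygmund inequality gives
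\[
\Pb(|R|>2\mid X)\ge\Pb(R^2>Q/4\mid X)\ge3/16.
\]
Therefore $\Pb(Q>16)\le64\beta/3\le1/18$.

Define
\[
q(A)=\min\{t\ge0:\ \Pb(|S(A)|>t)\le1/9\}.
\]
Then $\Pb(|S(A)|\ge q(A))\ge1/9$, and so
\[
16\ge\Ex\bigl(Q\,\mathbf 1_{\{Q\le16\}}\bigr)
\ge\sum_jq(A_j)^2\,\Pb\bigl(|S(A_j)|\ge q(A_j),\ Q\le16\bigr)
\ge\frac1{18}\sum_jq(A_j)^2.
\]
For an interval of integers $I\subset\{1,\dots,n\}$, let $s(I)$ be the maximum of
$(\sum_jq(A_j)^2)^{1/2}$ over all families of disjoint subsets of $I$, with
$s(\varnothing)=0$. We have just shown that $s(I)\le\sqrt{288}<17$. By
definition, $q(A)\le s(I)$ for $A\subset I$, and $s(I')^2+s(I'')^2\le s(I)^2$ for
disjoint subintervals $I',I''$ of~$I$.

Every nonempty interval $I=\{a,\dots,b\}$ can be split into consecutive parts
\begin{equation}\label{split}
I=I_1\cup\{i\}\cup I_2,\qquad\max\{s(I_1),s(I_2)\}\le s(I)/\sqrt2,
\end{equation}
where $I_1$ and $I_2$ may be empty. Indeed, take the largest $i\in I$ such that
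$s(\{a,\dots,i-1\})^2\le s(I)^2/2$. Either $i=b$, or
$s(\{a,\dots,i\})^2>s(I)^2/2$. In both cases $s(I_2)^2\le s(I)^2/2$.

\smallskip\noindent\emph{Step 2: improving the probability level.}
If $F$ is admissible on $I$, then for every real~$m$,
\begin{equation}\label{boost}
\Pb(F\le m)\ge\frac12\quad\text{implies}\quad
\Pb\bigl(F>m+2s(I)\bigr)\le\frac18.
\end{equation}
To see this, put $q=q(I)\le s(I)$. By symmetry, each of the events $\{S(I)>q\}$
and $\{S(I)<-q\}$ has probability at most $1/18$. Hence
$\Pb(S(I)-F\ge-m-q)\ge1/2-1/18=4/9$, and \eqref{pair} gives
$\Pb(F>m+2q)\le(1/18)/(4/9)=1/8$.

\smallskip\noindent\emph{Step 3: the maximum.}
Let $M(I)$ be the maximum of $S(J)$ over the initial segments $J$ of $I$,
including the empty one. It is admissible on~$I$. We show by induction on the
number of points of $I$ that
\begin{equation}\label{claimM}
\Pb\bigl(M(I)>11\,s(I)\bigr)\le1/8.
\end{equation}
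This is clear for $I=\varnothing$. Otherwise, with the splitting \eqref{split},
\[
M(I)\le\max\bigl\{M(I_1),\ S(I_1\cup\{i\})+M(I_2)\bigr\}.
\]
The right-hand side is at most $(11/\sqrt2+1)s(I)$ with probability at least
$1-2/8-1/9>1/2$. Since $11/\sqrt2+3<11$, the implication \eqref{boost} gives
\eqref{claimM}. The same bound holds for $M^-(I)$, the maximum built from $-X$.

\smallskip\noindent\emph{Step 4: the variation.}
Let $W(I)$ be the maximum of $(\sum_j(S(J_j)_+)^p)^{1/p}$ over all families of
disjoint subintervals $J_j$ of~$I$. By duality, it is the supremum of
$\sum_ja_jS(J_j)$ over these families and over $a_j\ge0$ with
$\sum_ja_j^{p/(p-1)}\le1$. So $W(I)$ is admissible on~$I$. Put
$K_p=24/(1-2^{1/p-1/2})$. We show, again by induction, that
\begin{equation}\label{claimW}
\Pb\bigl(W(I)>K_p\,s(I)\bigr)\le1/8.
\end{equation}
At most one interval of a family contains the point $i$ of \eqref{split}, and the
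sum over this interval is at most $M(I)+M^-(I)$. Each of the others lies in $I_1$
or in~$I_2$. Hence
\[
W(I)\le2^{1/p}\max\{W(I_1),W(I_2)\}+M(I)+M^-(I).
\]
The right-hand side is at most $(2^{1/p-1/2}K_p+22)s(I)=(K_p-2)s(I)$ with
probability at least $1-4/8$. So \eqref{boost} gives \eqref{claimW}.

Now take $W=W(\{1,\dots,n\})$. By \eqref{claimW},
$\Pb(S_n-W\ge-17K_p-1)\ge7/8-\beta\ge1/2$. By \eqref{pair},
\[
\Pb(W>17K_p+2)\le2\Pb(S_n>1)=\beta.
\]
The same holds for the variable $W^-$ built from $-X$. As $V_p\le W+W^-$, we
obtain (ii) with $C_p=34K_p+4$.

\smallskip\noindent\emph{Step 5: removing the symmetry.}
Let $X$ be any associated vector and $X'$ an independent copy, with partial sums
$S_k'$. The vector $X-X'$ is associated and symmetric. Given $X$, if
$|S_k-m_k|>y$ for some $k$, then $|S_k-S_k'|>y$ for this $k$ with conditional
probability at least~$1/2$. Applying (ii) with $p=3$, we get
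\begin{align*}
\Pb\Bigl(\max_k|S_k-m_k|>2C_3x\Bigr)
&\le2\,\Pb\Bigl(\max_k|S_k-S_k'|>2C_3x\Bigr)\\
&\le800\,\Pb(|S_n-S_n'|>2x)\le1600\,\Pb(|S_n-c|>x).
\end{align*}
This is (i) with $C=\max\{2C_3,1600\}$.
\end{proof}

\begin{remark}
Integrating \eqref{max} gives $\Ex\max_k|S_k-m_k|^r\le C^{r+1}\Ex|S_n-c|^r$ for
all $r>0$. If the $X_i$ are integrable and centered, then
$|m_k|\le2\Ex|S_k|\le2\Ex|S_n|$, because $\Cov(\sign S_k,S_n-S_k)\ge0$. So
$\Ex\max_k|S_k|\le(C^2+2)\Ex|S_n|$. No such bound holds for general martingales.
\end{remark}

\subsection{Deducing the convergence of series and the regularity of
trajectories}

Following \citet{Doob}, we denote by $\cen(\xi)$ the unique number $c$ such that
$\Ex\arctan(\xi-c)=0$. It satisfies $\cen(\xi+a)=\cen(\xi)+a$, and it is
continuous under convergence in distribution. The latter convergence is denoted
by $\Longrightarrow$.

\begin{corollary}
A series of associated random variables converges almost surely if and only if
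it converges in distribution.
\end{corollary}

\begin{proof}
Suppose that $S_n$ converges in distribution, and let $(S_n')$ be an independent
copy of $(S_n)$. The variables $S_n-S_n'$ are tight. Letting $n$ and then $x$ tend
to infinity in \eqref{var}, we see that the sequence $(S_n-S_n')$ almost surely
has finite $3$-variation, and so converges. By Fubini's theorem, there are
constants $c_n$ such that $S_n-c_n$ converges almost surely. Then
$c_n=\cen(S_n)-\cen(S_n-c_n)$ converges too. The converse is trivial.
\end{proof}

\begin{corollary}\label{cadlag}
Let $Y$ be a process on $[0,1]$ which has associated increments and is continuous
in probability. Then $Y$ has a càdlàg version. Moreover, there is a nonrandom
càdlàg function $f$ such that, for this version, $Y-f$ almost surely has finite
$p$-variation for all $p>2$.
\end{corollary}

\begin{proof}
Let $D$ be the set of dyadic points of $[0,1]$ and $Y'$ an independent copy
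of~$Y$. By \eqref{var}, applied on finer and finer grids, $Y-Y'$ almost surely has
finite $p$-variation on $D$ for all $p>2$. By Fubini's theorem, the same is true
of $Y-f$ for some nonrandom function $f$ on~$D$. In particular, $Y-f$ almost
surely has finite one-sided limits along $D$ at all points.

If $(t_k)$ is a monotone sequence in $D$, then $Y(t_k)-f(t_k)$ and $Y(t_k)$ both
converge in probability, so $f(t_k)$ converges. Hence $f$, and almost surely $Y$,
have finite one-sided limits along $D$ at all points. On $[0,1)$, replace $Y$ and
$f$ by their right limits along~$D$. This makes them càdlàg and keeps the
variations finite. It gives a version of $Y$ by continuity in probability.
\end{proof}

\section{Convergence of processes with associated increments in the Skorokhod
$M_1$ topology}\label{S3}

For a càdlàg function $f$ and a closed interval $K=[s,t]$, put
$f[K]=f(t)-f(s)$ and $\osc(f;K)=\sup_Kf-\inf_Kf$. We use the moduli
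\begin{align*}
\omega_h^\pm(f;K)&=\sup\bigl\{\pm(f(v)-f(u)):\ u\le v\le u+h\bigr\},\\
\omega_h(f;K)&=\sup\bigl\{d\bigl(f(u);[f(u'),f(u'')]\bigr):\
u-h\le u'\le u\le u''\le u+h\bigr\},
\end{align*}
where all the points lie in $K$, and $d(c;[a,b])$ is the distance from $c$ to the
segment with endpoints $a$ and~$b$. The inequality \eqref{AD} holds on every $K$
\citep[Theorem~17]{AD26}.

We recall the usual criterion \citep[see][Sections~11.6 and~12.12]{Whitt}, which
goes back to \citet{Sko56}. Let $Y_n$ and $Y$ be càdlàg processes on $[0,1]$.
Suppose that $Y$ is continuous in probability and that the finite-dimensional
distributions of $Y_n$ converge to those of~$Y$. Then $Y_n$ converges weakly to
$Y$ in the topology $M_1$ if and only if, for all $\eps>0$,
\begin{equation}\label{crit}
\lim_{h\to0}\limsup_n\Pb\bigl(\omega_h(Y_n;[0,1])+\osc(Y_n;[0,h])
+\osc(Y_n;[1-h,1])>\eps\bigr)=0.
\end{equation}

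All the suprema of càdlàg processes used below are limits of maxima over finite
grids. As association passes to the limit, we treat them as functions of finitely
many increments.

\subsection{Establishing the weak convergence}

Let $Y$ be càdlàg on $[0,1]$ and continuous in probability, so that it almost
surely has no jump at any given time. Let $p_\eps^+(K)$ be the probability that
$Y$ has a jump $\ge\eps$ in $K$, and $p_\eps^-(K)$ the probability that it has a
jump $\le-\eps$ in~$K$. We consider two conditions. The first concerns the limit
only.
\begin{itemize}
\item[\cJ] For every $\eps>0$, there are partitions of $[0,1]$ into intervals
$K_j$, with mesh tending to $0$, along which
$\sum_jp_\eps^+(K_j)\,p_\eps^-(K_j)\to0$.
\item[\cU] $Y_n(t_n)\Longrightarrow Y(t)$ whenever $t_n\to t$ in $[0,1]$.
\end{itemize}
In the next theorem, $Y$ inherits associated increments from the processes $Y_n$.
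So it has a càdlàg version by Corollary~\ref{cadlag}, and we always take this
version.

\begin{theorem}\label{main}
Let $Y_n$ be càdlàg processes on $[0,1]$ with associated increments. Suppose that
their finite-dimensional distributions converge to those of a process $Y$ which
is continuous in probability and satisfies \cJ. Then:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $Y_n$ converges weakly to $Y$ in the topology $M_1$ if and only if \cU\
holds;
\item in all cases, there are nonrandom càdlàg functions $c_n$, tending to $0$
pointwise, such that $Y_n-c_n$ converges weakly to $Y$ in the topology $M_1$.
\end{enumerate}
\end{theorem}

The centering in (ii) cannot be dropped. Adding the indicator of $[1/n,2/n)$ to
$Y_n$ affects neither association nor the finite-dimensional limits, but it can
destroy \cU.

The proof uses two lemmas. In both, $Y_n$ and $Y$ are as in the theorem, except
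that \cJ\ is not assumed.

\begin{lemma}\label{local}
If $t_n\to t$ and $\mu_n$ is a median of $Y_n(t_n)-Y_n(t)$, then
\begin{equation}\label{mu}
Y_n(t_n)-Y_n(t)-\mu_n\to0\quad\text{in probability}.
\end{equation}
If \cU\ holds, then for all $\eps>0$,
\begin{equation}\label{osc}
\lim_{h\to0}\limsup_n\sup_{|K|\le h}\Pb\bigl(\osc(Y_n;K)>\eps\bigr)=0.
\end{equation}
\end{lemma}

\begin{proof}
Let $K=[t-h,t+h]\cap[0,1]$. For large $n$, the increment of $Y_n$ between $t$ and
$t_n$ is one of three associated variables with sum $Y_n[K]$. We place it first
and apply \eqref{max}:
\[
\limsup_n\Pb\bigl(|Y_n(t_n)-Y_n(t)-\mu_n|>Cx\bigr)\le C\,\Pb(|Y[K]|\ge x).
\]
The right-hand side tends to $0$ with $h$, which proves \eqref{mu}.

In particular, $Y_n(t_n)-\mu_n\Longrightarrow Y(t)$. Under \cU, we deduce that
$\mu_n=\cen(Y_n(t_n))-\cen(Y_n(t_n)-\mu_n)\to0$. So $Y_n(t_n)-Y_n(t)\to0$ in
probability whenever $t_n\to t$. By compactness of $[0,1]$, for all $x>0$ and
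$\beta\in(0,1/2)$ there is $h>0$ such that, for large $n$,
\[
\sup_{|t-s|\le h}\Pb(|Y_n(t)-Y_n(s)|>x)\le\beta.
\]
The medians of all these increments then lie in $[-x,x]$. Applying \eqref{max} on
grids of an interval $K$ with $|K|\le h$, we get
$\Pb(\osc(Y_n;K)>2(C+1)x)\le C\beta$. This proves \eqref{osc}.
\end{proof}

The second lemma shows that, up to constants, a sharp rise of $Y_n$ is no more
likely than an upward jump of the limit.

\begin{lemma}\label{rise}
Suppose \cU, and let $\eps>0$. There is $h_0>0$ such that, for every closed
interval $K$ with $|K|\le h_0$,
\[
\lim_{h\to0}\limsup_n\Pb\bigl(\omega_h^\pm(Y_n;K)>6\eps\bigr)\le2\,p_\eps^\pm(K).
\]
\end{lemma}

\begin{proof}
It is enough to treat $\omega_h^+$, since $-Y_n$ also has associated increments.
By \eqref{osc}, we can choose $h_0$ so that $\Pb(\osc(Y_n;K)\le\eps)\ge1/2$ for
$|K|\le h_0$ and large~$n$. Divide $K$ into $r$ equal closed intervals
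$I_1,\dots,I_r$, and put
\[
R_k=\sup_{u,v\in I_k,\ u\le v}\bigl(Y_n(v)-Y_n(u)\bigr),\qquad
U=\max_kR_k,\qquad V=\min_k\bigl(Y_n[I_k]-R_k\bigr).
\]
Both $R_k$ and $Y_n[I_k]-R_k$ are nondecreasing in the increments of $Y_n$. So
$(U,V)$ is associated. We also have
\[
U+V\le\max_kY_n[I_k],\qquad V\ge-2\osc(Y_n;K),
\]
and $\omega_h^+(Y_n;K)\le2U$ for $h\le|K|/r$. Using \eqref{pair} with $x=\eps$ and
$y=2\eps$, and then the convergence of finite-dimensional distributions, we obtain
\[
\lim_{h\to0}\limsup_n\Pb\bigl(\omega_h^+(Y_n;K)>6\eps\bigr)
\le\limsup_n\Pb(U>3\eps)\le2\,\Pb\Bigl(\max_kY[I_k]\ge\eps\Bigr).
\]
If $\max_kY[I_k]\ge\eps$ for infinitely many $r$, then the càdlàg function $Y$ has
a jump $\ge\eps$ in~$K$. Letting $r\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose \cU\ and fix $\eps>0$. Take a partition $0=t_0<\dots<t_m=1$ of mesh at
most $h_0$, and put $K_j=[t_{j-1},t_j]$. A triple of points in the definition of
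$\omega_h$ lies either in one of the $K_j$, or within $2h$ of one of the~$t_j$.
By \eqref{osc}, the triples of the second kind are negligible when $n\to\infty$
and then $h\to0$. For the others, we use \eqref{AD} and the association of
$\omega_h^+(Y_n;K_j)$ and $-\omega_h^-(Y_n;K_j)$:
\[
\Pb\bigl(\omega_h(Y_n;K_j)>6\eps\bigr)\le
\Pb\bigl(\omega_h^+(Y_n;K_j)>6\eps\bigr)\,\Pb\bigl(\omega_h^-(Y_n;K_j)>6\eps\bigr).
\]
Lemma~\ref{rise} now gives
\[
\lim_{h\to0}\limsup_n\Pb\bigl(\omega_h(Y_n;[0,1])>6\eps\bigr)
\le4\sum_{j=1}^mp_\eps^+(K_j)\,p_\eps^-(K_j).
\]
By \cJ, the left-hand side is zero. Together with \eqref{osc}, this yields
\eqref{crit}, and hence the weak convergence.

Conversely, if $f_n\to f$ in the topology $M_1$ and $f$ is continuous at $t$, then
$f_n(t_n)\to f(t)$ whenever $t_n\to t$ \citep[Section~12.5]{Whitt}. So weak
convergence implies \cU, by the Skorokhod representation theorem. This proves (i).

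For (ii), put $c_n(t)=\cen(Y_n(t))-\cen(Y(t))$. These functions are càdlàg and
tend to $0$ pointwise. So $Y_n-c_n$ has associated increments and the same
finite-dimensional limits as~$Y_n$. Let $t_n\to t$. By \eqref{mu},
$\xi_n=Y_n(t_n)-\mu_n\Longrightarrow Y(t)$, and therefore
\[
Y_n(t_n)-c_n(t_n)=\xi_n-\cen(\xi_n)+\cen(Y(t_n))\Longrightarrow Y(t).
\]
Thus $Y_n-c_n$ satisfies \cU, and (i) applies.
\end{proof}

\subsection{Checking the conditions}

Let $N_\eps^+$ and $N_\eps^-$ be the numbers of jumps of $Y$ which are $\ge\eps$
and $\le-\eps$ respectively, and put $\Delta=Y(1)-Y(0)$.

\begin{proposition}\label{suff}
Let $Y$ be càdlàg on $[0,1]$, continuous in probability, with associated
increments. Each of the following assumptions implies \cJ.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $\eps>0$, one of $\Ex N_\eps^+$ and $\Ex N_\eps^-$ is finite. This
holds if $Y$ is continuous, has jumps of one sign only, or has independent
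increments.
\item $\Ex(\Delta_+\wedge x)\,\Ex(\Delta_-\wedge x)=o(x)$ as $x\to\infty$. This
holds if one of $\Ex\Delta_+$ and $\Ex\Delta_-$ is finite, or if
$\Pb(|\Delta|>x)=o(x^{-1/2})$.
\item $Y$ has stationary increments, $Y(0)=0$, and for every $\eps>0$ we have
$\Pb(Y(h)>\eps)\,\Pb(Y(h)<-\eps)=o(h)$ as $h\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to consider $\eps\le1$. Put $a_m^\pm=\Ex(N_\eps^\pm\wedge m)$. We first
show that the partitions required in \cJ\ exist as soon as
\begin{equation}\label{am}
a_m^+a_m^-=o(m).
\end{equation}
We may assume that $a_m^\pm>0$, since otherwise the sums in \cJ\ vanish. As $Y$
has no fixed jumps, $p_\eps^+([s,t])$ is continuous in $t$ and vanishes at $t=s$.
For the same reason, any $m$ intervals with disjoint interiors satisfy
$\sum_jp_\eps^+(K_j)\le a_m^+$. Starting from $0$, cut off successive intervals
with $p_\eps^+=2a_m^+/m$ for as long as this is possible. Fewer than $m$ cuts can
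be made. So we obtain a partition into at most $m$ intervals, each with
$p_\eps^+\le2a_m^+/m$. Do the same for $p_\eps^-$, and take the common refinement
of these two partitions and of the partition into $m$ equal parts. It has at most
$3m$ intervals and mesh at most $1/m$, and
\[
\sum_jp_\eps^+(K_j)\,p_\eps^-(K_j)\le12\,a_m^+a_m^-/m\to0.
\]

Every finite nonnegative variable $\xi$ satisfies $\Ex(\xi\wedge m)=o(m)$. So (a)
implies \eqref{am}. For independent increments, $N_\eps^\pm$ are Poisson variables
and so have finite means.

For (b), divide $[0,1]$ into $r$ equal intervals $I_k$. The variable
$\sum_k(Y[I_k]-\eps/2)_+$ is admissible. As $r\to\infty$, it converges almost
surely to the finite sum
\[
F=\sum_t\bigl(Y(t)-Y(t-)-\eps/2\bigr)_+\ge\eps N_\eps^+/2.
\]
So $(F,\Delta-F)$ is associated. Choose $y\ge0$ with $\Pb(\Delta-F\ge-y)\ge1/2$.
By \eqref{pair}, $\Pb(F>x+y)\le2\Pb(\Delta>x)$ for all $x$. Integrating, we get
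\[
a_m^+\le\frac2\eps\,\Ex(F\wedge m)\le\frac2\eps\bigl(y+2\Ex(\Delta_+\wedge m)\bigr).
\]
There is a similar bound for $a_m^-$, and \eqref{am} follows.

For (c), let $K=[0,h]$ and let $R$ be the supremum of $Y(v)-Y(u)$ over $u\le v$
in~$K$. The pair $(R,Y(h)-R)$ is associated, and $\Pb(Y(h)-R\ge-\eps/2)\ge1/2$ for
small $h$, by right-continuity. By \eqref{pair},
\[
p_\eps^+(K)\le\Pb(R>3\eps/4)\le2\,\Pb(Y(h)>\eps/4).
\]
Similarly, $p_\eps^-(K)\le2\Pb(Y(h)<-\eps/4)$. By stationarity, the partitions
into equal parts give \cJ.
\end{proof}

For stationary arrays, the condition \cU\ holds automatically.

\begin{corollary}\label{stat}
For each $n$, let $X_{n,1},\dots,X_{n,n}$ be associated and strictly stationary,
and put $Y_n(t)=\sum_{i\le nt}X_{n,i}$. Suppose that the finite-dimensional
distributions of $Y_n$ converge to those of a process $Y$ which is continuous in
probability and satisfies \cJ, for instance a Lévy process or a continuous
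process. Then $Y_n$ converges weakly to $Y$ in the topology $M_1$.
\end{corollary}

\begin{proof}
By stationarity, \cU\ will follow if we show that $Y_n(h_n)\to0$ in probability
whenever $h_n\to0$ and $nh_n$ is a nonnegative integer. Let $\mu_n$ be a median of
$Y_n(h_n)$. By \eqref{mu}, it suffices to prove that $\mu_n\to0$.

For $t\le1/2$, the number $\mu_n$ is also a median of $Y_n(t+h_n)-Y_n(t)$. So
$Y_n(t+h_n)-\mu_n\Longrightarrow Y(t)$. Put $\phi_n(t)=\Ex\arctan Y_n(t)$, and let
$\mu_n\to\mu\in[-\infty,+\infty]$ along a subsequence. Along this subsequence,
dominated convergence gives
\[
\int_0^{1/2}\bigl(\phi_n(t+h_n)-\phi_n(t)\bigr)\,\mathrm dt\to
\int_0^{1/2}\Ex\bigl(\arctan(Y(t)+\mu)-\arctan Y(t)\bigr)\,\mathrm dt.
\]
The left-hand side is at most $\pi h_n$ in absolute value, and the right-hand side
vanishes only if $\mu=0$.
\end{proof}

\begin{remark}
Suppose that $Y$ has stationary increments and is self-similar of index
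$1/\alpha$, with $\Pb(|Y(1)|>x)=o(x^{-\alpha/2})$. This is the setting of
\citet{LRb}. Then $\Pb(|Y(h)|>\eps)=o(h^{1/2})$, so Proposition~\ref{suff}(c) and
Corollary~\ref{stat} apply. For $\alpha>1$, part (b) shows that tails
$o(x^{-1/2})$ are already enough.
\end{remark}

\subsection{Sharpness of the condition on the jumps}

We now give a family of limits for which \cJ\ is also necessary for the
conclusion of Theorem~\ref{main}.

\begin{theorem}\label{sharp}
Let $Y(t)=\sigma\,\Pi(\Lambda t)$, where $\Pi$ is a standard Poisson process,
$\Lambda$ is a nonnegative random variable, $\sigma$ is uniform on $\{-1,0,1\}$,
and the three are independent. If $Y$ does not satisfy \cJ, there are càdlàg
processes $Y_n$ with associated increments which converge to $Y$ in
finite-dimensional distributions and satisfy \cU, but do not converge weakly to
$Y$ in the topology~$M_1$. This happens when $\Ex e^{-s\Lambda}=e^{-\sqrt s}$, in
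which case $\Pb(|Y(1)|>x)=O(x^{-1/2})$.
\end{theorem}

\begin{proof}
Put $\psi(h)=1-\Ex e^{-h\Lambda}$. For $\eps\le1$ we have
$p_\eps^\pm(K)=\psi(|K|)/3$. If $\liminf_{h\to0}\psi(h)^2/h=0$, then partitions
into $\lceil1/h\rceil$ equal parts give \cJ. So the failure of \cJ\ provides
$c\in(0,1]$ such that $\psi(h)\ge c\sqrt h$ on $[0,1]$.

Put $w=c^2/9$ and $\pi_i=\Pi(\Lambda i/n)-\Pi(\Lambda(i-1)/n)$, $1\le i\le n$. The
$\pi_i$ are associated, since the Poisson quantile function represents them as
nondecreasing functions of $\Lambda$ and of independent uniform variables. Let
$z_i\in\RR^{2n}$ have coordinate $1$ at position $2i-1$, coordinate $-1$ at
position $2i$, and zeros elsewhere. Define $X\in\RR^{2n}$ as follows:
\begin{itemize}
\item if $\sigma=1$, then $X=(\pi_1,0,\pi_2,0,\dots,\pi_n,0)$;
\item if $\sigma=-1$, then $X=(0,-\pi_1,0,-\pi_2,\dots,0,-\pi_n)$;
\item if $\sigma=0$, then with conditional probability $3w$ we take $X=z_i$ for a
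uniformly chosen $i$, and otherwise $X=0$.
\end{itemize}
Let $\nu_+$ and $\nu_-$ be the conditional laws of $X$ in the first two cases.
Both are laws of associated vectors.

Let us check that $X$ is associated. The complement of an increasing set is
decreasing, and taking a complement changes the sign of a covariance. So it is
enough to consider monotone sets $E,E'$ which do not contain~$0$. We must show
that they are positively correlated if they have the same type, and negatively
correlated otherwise.

Let $k(E)$ be the proportion of indices $i$ with $z_i\in E$. Suppose that $E$ is
increasing. Then $\nu_-(E)=0$, because $0\notin E$. If $z_i\in E$ and $\pi_i\ge1$
for some $i$, then $(\pi_1,0,\dots,\pi_n,0)\in E$. Hence
$\nu_+(E)\ge\psi(k(E))\ge c\sqrt{k(E)}\ge c\,k(E)$. Since
$\Pb(X\in E)=\nu_+(E)/3+w\,k(E)$, we obtain
\begin{equation}\label{two}
\sqrt{w\,k(E)}\le\Pb(X\in E)\le\nu_+(E)/2.
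\end{equation}
For decreasing sets, the same holds with $\nu_+$ and $\nu_-$ exchanged. If $E$ and
$E'$ have the same type, and $\nu$ is the corresponding law, then
\[
\Pb(X\in E\cap E')\ge\nu(E)\,\nu(E')/3\ge\Pb(X\in E)\,\Pb(X\in E').
\]
If they have opposite types, then $\nu_\pm(E\cap E')=0$, and by \eqref{two},
\[
\Pb(X\in E\cap E')=w\,k(E\cap E')\le w\sqrt{k(E)k(E')}
\le\Pb(X\in E)\,\Pb(X\in E').
\]

Thus $Y_n(t)=\sum_{i\le2nt}X_i$ has associated increments. On $\{\sigma\ne0\}$ we
have $Y_n(t)=Y(t')$ with $|t'-t|\le1/n$, and
$\Pb(\sigma=0,\,Y_n(t)\ne0)\le1/n$. So $Y_n(t_n)\to Y(t)$ in probability whenever
$t_n\to t$. This gives finite-dimensional convergence and \cU. However, $\sup Y_n$
and $\sup Y$ are integers, and $\Pb(\sup Y_n=0)=\Pb(\sup Y=0)-w$ for all~$n$. As
the supremum is continuous in the topology $M_1$, weak convergence fails.

Finally, let $\Ex e^{-s\Lambda}=e^{-\sqrt s}$. Then $\psi(h)\ge\sqrt h/2$ on
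$[0,1]$, so for $\eps\le1$ all the sums in \cJ\ are at least $1/36$. Moreover,
$\Ex(1-e^{-\Pi(\Lambda)/x})=\psi(1-e^{-1/x})\le x^{-1/2}$, and Markov's inequality
gives the tail bound.
\end{proof}

\section{Application to the likelihood ratio analysis method}\label{S4}

Let the observation $X^{(n)}$ have law $\Pb_\vartheta$ and density
$L(\vartheta,\cdot)>0$, where $\vartheta$ ranges over a bounded open
interval~$\Theta$. We assume that $\vartheta\mapsto\ln L(\vartheta,X^{(n)})$ is a
real càdlàg function with finite limits at both ends of~$\Theta$. Fix the true
value $\theta\in\Theta$ and a positive sequence $\varphi_n\to0$, and put
\[
Z_n(u)=\frac{L(\theta+u\varphi_n,X^{(n)})}{L(\theta,X^{(n)})},\qquad
u\in\UU_n=\varphi_n^{-1}(\Theta-\theta).
\]
We extend $Z_n$ by zero, and by right-continuity at the left end of~$\UU_n$. It
then belongs to the space $\ED_0(\RR)$ of càdlàg functions vanishing at infinity.
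A \emph{maximizer} of $f\in\ED_0(\RR)$ is a point $u$ with
$\max\{f(u-),f(u)\}=\sup f$. An MLE is any estimator $\hat\theta_n$ such that
$\hat u_n=\varphi_n^{-1}(\hat\theta_n-\theta)$ is a maximizer of~$Z_n$.

We need two results of \citet[Theorem~7 and Section~2.3]{AD26} on the space
$\ED_0^{(M_1)}(\RR)$, that is, $\ED_0(\RR)$ with the topology~$M_1$. First, if
the finite-dimensional distributions of $Z_n$ converge to those of a process $Z$
with trajectories in $\ED_0(\RR)$, and if for all $\eps>0$
\begin{equation}\label{critR}
\lim_{h\to0}\limsup_n\Pb_\theta\Bigl(\omega_h(Z_n;\RR)
+\sup_{|u|>1/h}Z_n(u)>\eps\Bigr)=0,
\end{equation}
then $Z_n$ converges weakly to $Z$ in this space. Second, if in addition $Z$
almost surely has a unique maximizer $\eta$, then $\hat u_n\Longrightarrow\eta$.

\begin{definition}
The model is \emph{associated} if, for every $n$ and every $\vartheta\in\Theta$,
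the process $\ln L(\cdot,X^{(n)})$ has associated increments
under~$\Pb_\vartheta$.
\end{definition}

Subject to the standing assumptions on $L$, the following models are associated.
\begin{itemize}
\item A Poisson process whose intensity $\lambda_\vartheta(t)$ is monotone in
$\vartheta$ for each $t$, in a direction which may depend on~$t$. The increments
of $\ln L$ are then nondecreasing functionals of the points in one region, plus
nonincreasing functionals of the points in the other. The two configurations are
independent, and each satisfies the Harris--FKG inequality
\citep[Theorem~20.4]{LP}.
\item Independent observations, each with a monotone likelihood ratio in its own
real statistic. The increments of $\ln L$ are nondecreasing functions of these
independent statistics.
\item A ferromagnetic Ising model on a finite graph, at any known temperature,
with external fields $h_i(\vartheta)$ nondecreasing in~$\vartheta$. The increments
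of $\ln L$ are nondecreasing functions of the spins, which are associated
\citep{FKG}.
\end{itemize}

\begin{theorem}\label{MLE}
Suppose that the model is associated, and that under $\Pb_\theta$ the
finite-dimensional distributions of $Z_n$ converge to those of a process $Z$ such
that:
\begin{itemize}
\item $Z(u)>0$ almost surely and $\Ex Z(u)=1$, for each $u\in\RR$;
\item $Z$ is continuous in probability, and $Z(u)\to0$ in probability as
$|u|\to\infty$.
\end{itemize}
Then:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $Z$ has a version in $\ED_0(\RR)$, and $Z_n$ converges weakly to it in
$\ED_0^{(M_1)}(\RR)$;
\item if $Z$ almost surely has a unique maximizer $\eta$, then
$\varphi_n^{-1}(\hat\theta_n-\theta)\Longrightarrow\eta$;
\item if, in addition, there are $B,\kappa>0$ such that
$\Ex_\theta Z_n^{1/2}(u)\le Be^{-\kappa|u|}$ for all large $n$ and all
$u\in\UU_n$, then all polynomial moments converge in \textup{(ii)}.
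\end{enumerate}
\end{theorem}

We first show that the laws $\Pb_\vartheta$ are ordered. Let $E$ be an event whose
indicator is a nondecreasing function of finitely many increments of $\ln L$, and
let $\vartheta<\vartheta'$. The ratio
$L(\vartheta',X^{(n)})/L(\vartheta,X^{(n)})$ is also nondecreasing in the
increments, and has mean one under $\Pb_\vartheta$. Association therefore gives
\begin{equation}\label{order}
\Pb_{\vartheta'}(E)\ge\Pb_\vartheta(E).
\end{equation}
The tails are handled by the next lemma. Its proof is the first passage argument
used by \citet{NW82} for demimartingales.

\begin{lemma}\label{tail}
In an associated model, for all $x>0$ and all positive $A\in\UU_n$,
\[
\Pb_\theta\Bigl(\sup_{u>A}Z_n(u)>x\Bigr)\le\Ex_\theta\min\{1,Z_n(A)/x\}.
\]
The symmetric bound holds on the negative half-line.
\end{lemma}

\begin{proof}
Take $A=u_0<\dots<u_r$ in $\UU_n$. Write $Q_k=\Pb_{\theta+u_k\varphi_n}$ and
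$E_k=\{\max_{j\le k}Z_n(u_j)>x\}$. On $E_k\setminus E_{k-1}$ we have
$Z_n(u_k)>x$. Hence, by \eqref{order},
\[
x\,\Pb_\theta(E_k\setminus E_{k-1})\le Q_k(E_k)-Q_k(E_{k-1})
\le Q_k(E_k)-Q_{k-1}(E_{k-1}).
\]
Summing over $k$ gives
\[
\Pb_\theta(E_r)\le\Pb_\theta(E_0)+Q_0(E_0^c)/x=\Ex_\theta\min\{1,Z_n(A)/x\}.
\]
It remains to refine the grid. For the negative half-line, we reverse the
direction of the parameter, which preserves association.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{MLE}]
Put $Y_n=\ln Z_n$ and $Y=\ln Z$. The process $Y$ is continuous in probability and
has associated increments. By Corollary~\ref{cadlag}, it has a càdlàg version
on~$\RR$. We check the conditions of Theorem~\ref{main} on an interval $[-A,A]$,
which lies in $\UU_n$ for large~$n$.

We have $Y(0)=0$ and $\Ex(Y(\pm A))_+\le\Ex Z(\pm A)=1$. By
Proposition~\ref{suff}(b), the condition \cJ\ holds on $[0,A]$ and on $[-A,0]$,
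and hence on $[-A,A]$.

To check \cU, consider the total variation distance
\[
T_n(u,v)=\tfrac12\,\Ex_\theta|Z_n(u)-Z_n(v)|=1-\Ex_\theta\min\{Z_n(u),Z_n(v)\}.
\]
Applying \eqref{order} to the event $\{Z_n(v)>Z_n(u)\}$, we see that
$T_n(u,v)\le T_n(a,b)$ when $a\le u<v\le b$. If $u_n\to u$, Fatou's lemma
therefore gives, for all $h>0$,
\[
\limsup_nT_n(u_n,u)\le1-\Ex\min\{Z(u-h),Z(u+h)\}.
\]
By Fatou's lemma again, and since $\Ex Z(u)=1$, the right-hand side tends to $0$
with~$h$. So $Z_n(u_n)\Longrightarrow Z(u)$, and \cU\ follows because $Z(u)>0$.

By Theorem~\ref{main}, $Y_n$ converges weakly to $Y$ in the topology $M_1$ on
every interval $K=[-A,A]$. In particular, $\sup_KY_n$ is tight and \eqref{crit}
holds on~$K$. Since $\omega_h(Z_n;K)\le\exp(\sup_KY_n)\,\omega_h(Y_n;K)$, we get
\begin{equation}\label{compact}
\lim_{h\to0}\limsup_n\Pb_\theta\bigl(\omega_h(Z_n;K)>\eps\bigr)=0.
\end{equation}

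Next, Lemma~\ref{tail} yields
\begin{equation}\label{far}
\limsup_n\Pb_\theta\Bigl(\sup_{|u|>A}Z_n(u)>x\Bigr)
\le\Ex\min\{1,Z(A)/x\}+\Ex\min\{1,Z(-A)/x\},
\end{equation}
and the right-hand side tends to $0$ as $A\to\infty$. Passing to the limit on
finite grids gives the same bound for $Z$, so $Z\in\ED_0(\RR)$ almost surely. For
$h<\min\{1,1/A\}$, the random variable in \eqref{critR} is at most
\[
\omega_h(Z_n;[-A-2,A+2])+2\sup_{|u|>A}Z_n(u).
\]
So \eqref{compact} and \eqref{far} imply \eqref{critR}. This proves (i) and (ii).

Finally, $|\hat u_n|>A$ implies $\sup_{|u|>A}Z_n(u)\ge Z_n(0)=1$. We let
$x\uparrow1$ in Lemma~\ref{tail} and use $\min\{1,z\}\le\sqrt z$. Under the
assumption of (iii), this gives $\Pb_\theta(|\hat u_n|>A)\le2Be^{-\kappa A}$ for
all $A>0$ and large~$n$. The moments converge by uniform integrability.
\end{proof}

\begin{remark}
In the Poissonian smooth change-point model, the intensity is monotone in the
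parameter, so the model is associated. In the fast regime, \citet{AD21} proved
finite-dimensional convergence and a bound as in (iii) in order to study Bayesian
estimators. The limit is the likelihood ratio of the pure change-point model,
which satisfies our assumptions. For fixed $\theta$, these facts therefore already
imply the properties of the MLE found by \citet[Theorem~24]{AD26}.
\end{remark}

\section{Conclusion and discussion}\label{S5}

Lévy's maximal inequality (up to constants), his equivalence theorem, and the
càdlàg regularization of processes continuous in probability all hold for
associated increments, without moment assumptions. Skorokhod's functional limit
theorem also has a counterpart, with $M_1$ in place of~$J_1$. It requires one new
condition, \cJ, on the limit. Proposition~\ref{suff} and Theorem~\ref{sharp} show
that, in terms of the two-sided tail of the total increment, the threshold is
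exactly $x^{-1/2}$. For the limiting likelihood ratios of Section~\ref{S4}, the
identity $\Ex Z(u)=1$ makes \cJ\ automatic.

Several questions remain. The constants in Theorem~\ref{Levy} are large, and we
have not tried to optimize them. We proved the necessity of \cJ\ only within the
family of Theorem~\ref{sharp}, and we do not know the exact class of limits for
which Theorem~\ref{main} holds. Limits with fixed discontinuities are not covered.
In the statistical application, uniqueness of the maximizer must still be checked
for each limit, and it would be useful to allow likelihood ratios which vanish,
as they do when the support depends on the parameter.

\begin{thebibliography}{99}

\bibitem[Aldous(1989)]{Aldous}
D.~Aldous. Stopping times and tightness. II. \emph{Ann. Probab.}, 17:586--595,
1989.

\bibitem[Amiri and Dachian(2021)]{AD21}
A.~Amiri and S.~Dachian. On smooth change-point location estimation for Poisson
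processes. \emph{Stat. Inference Stoch. Process.}, 24:499--524, 2021.

\bibitem[Amiri and Dachian(2026)]{AD26}
A.~Amiri and S.~Dachian. Extension of likelihood ratio analysis method to
Skorokhod $M_1$ topology (with application to Poissonian smooth change-point
model). arXiv:2609.15585, 2026.

\bibitem[Avram and Taqqu(1992)]{AT}
F.~Avram and M.~S. Taqqu. Weak convergence of sums of moving averages in the
$\alpha$-stable domain of attraction. \emph{Ann. Probab.}, 20:483--503, 1992.

\bibitem[Balan et~al.(2012)]{BJL}
R.~Balan, A.~Jakubowski, and S.~Louhichi. Functional convergence of linear
sequences in a non-Skorokhod topology. arXiv:1209.1147, 2012.

\bibitem[Doob(1953)]{Doob}
J.~L. Doob. \emph{Stochastic Processes}. Wiley, 1953.

\bibitem[Esary et~al.(1967)]{EPW}
J.~D. Esary, F.~Proschan, and D.~W. Walkup. Association of random variables, with
applications. \emph{Ann. Math. Statist.}, 38:1466--1474, 1967.

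\bibitem[Fortuin et~al.(1971)]{FKG}
C.~M. Fortuin, P.~W. Kasteleyn, and J.~Ginibre. Correlation inequalities on some
partially ordered sets. \emph{Comm. Math. Phys.}, 22:89--103, 1971.

\bibitem[Ibragimov and Khasminskii(1981)]{IK}
I.~A. Ibragimov and R.~Z. Khasminskii. \emph{Statistical Estimation: Asymptotic
Theory}. Springer, 1981.

\bibitem[Last and Penrose(2018)]{LP}
G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge
University Press, 2018.

\bibitem[L\'epingle(1976)]{Lep}
D.~Lépingle. La variation d'ordre $p$ des semi-martingales. \emph{Z. Wahrsch.
Verw. Gebiete}, 36:295--316, 1976.

\bibitem[Louhichi and Rio(2011a)]{LRa}
S.~Louhichi and E.~Rio. Convergence du processus de sommes partielles vers un
processus de Lévy pour les suites associées. \emph{C. R. Math. Acad. Sci. Paris},
349:89--91, 2011a.

\bibitem[Louhichi and Rio(2011b)]{LRb}
S.~Louhichi and E.~Rio. Functional convergence to stable Lévy motions for iterated
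random Lipschitz mappings. \emph{Electron. J. Probab.}, 16:2452--2480, 2011b.

\bibitem[M\'oricz(1976)]{Mor}
F.~Móricz. Moment inequalities and the strong laws of large numbers. \emph{Z.
Wahrsch. Verw. Gebiete}, 35:299--314, 1976.

\bibitem[Newman and Wright(1981)]{NW81}
C.~M. Newman and A.~L. Wright. An invariance principle for certain dependent
sequences. \emph{Ann. Probab.}, 9:671--675, 1981.

\bibitem[Newman and Wright(1982)]{NW82}
C.~M. Newman and A.~L. Wright. Associated random variables and martingale
inequalities. \emph{Z. Wahrsch. Verw. Gebiete}, 59:361--371, 1982.

\bibitem[Skorokhod(1956)]{Sko56}
A.~V. Skorokhod. Limit theorems for stochastic processes. \emph{Theory Probab.
Appl.}, 1:261--290, 1956.

\bibitem[Skorokhod(1957)]{Sko57}
A.~V. Skorokhod. Limit theorems for stochastic processes with independent
increments. \emph{Theory Probab. Appl.}, 2:138--171, 1957.

\bibitem[Szymanski and Wunderlich(2026)]{SW}
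G.~Szymanski and F.~Wunderlich. An Aldous-type tightness characterisation for the
$M_1$ topology: replacing global modulus control by local control at stopping
times. arXiv:2610.27900, 2026.

\bibitem[Whitt(2002)]{Whitt}
W.~Whitt. \emph{Stochastic-Process Limits}. Springer, 2002.

\end{thebibliography}

\end{document}
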